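# A Pathwise Proof of the Regime-Switching Limit for Least Mean Square Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** Yin and Krishnamurthy showed that when the least mean square (LMS) algorithm tracks a finite-state Markov chain whose jump rate matches the step size, the interpolated estimates converge weakly to the solution of a regime-switching ordinary differential equation (ODE). We give a short, self-contained proof for signals that are independent of the chain and satisfy their averaging condition and uniform moment bounds. The parameter is coupled with a sampled continuous-time chain, and one pathwise inequality reduces the theorem to a law of large numbers. No tightness argument or martingale problem is needed. The proof extends to bounded parameter-dependent signals under an explicit averaging condition with the parameter frozen. An example shows that the mean square bound and the diffusion limit stated alongside the original theorem fail when the two rates match.

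**Index Terms—** Adaptive filtering, averaging, coupling, Markov chain, regime switching, stochastic approximation, tracking.

## I. INTRODUCTION

This paper concerns the LMS algorithm with a small step size $\mu$, applied to a parameter that rests at one of finitely many values and jumps about once every $1/\mu$ steps. The algorithm needs about as many steps to respond to a jump, so the jumps remain visible as $\mu\to0$. Yin and Krishnamurthy [9, Th. 3.5] identified the limit as an ODE driven by a continuous-time Markov chain. We give an elementary proof of this result, which is the regime-switching limit in the title of their paper.

### A. Motivation

The proof in [9] imports a limit theorem for two-time-scale Markov chains. It then establishes tightness, extracts a subsequence, and passes to a Skorohod representation. A block-averaging calculation with test functions shows that the limit solves a martingale problem, and uniqueness for that problem is obtained by reference to other work.

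These steps can be avoided because the limit is easy to construct in advance. Once it is placed on the same probability space as the algorithm, the two can be subtracted. Their difference satisfies a linear recursion, in which the jumps enter only through the total variation of the limit path.

### B. Main Results

1) Section III proves the switching ODE limit for signals independent of the chain, under the averaging condition of [9] and uniform moment bounds. Bounded and unbounded signals are treated together. The proof consists of two short lemmas and the pathwise inequality (12).

2) Section IV gives a two-state example in which the mean square tracking error is at least $4/9$ at all times. Consequently, the error bound and diffusion limit in [9, Ths. 3.1 and 4.4] do not hold as stated. The switching ODE limit is unaffected.

3) Section V applies the same proof to bounded signals that depend on the parameter. It yields the limit in [9, Th. 6.1(ii)] under an explicit version of the fixed-parameter assumption made there.

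### C. Context

The proofs of switching ODE limits for tracking algorithms that we know use martingale problems. Besides [9], see [10] for occupation measures and [4] for sign-error algorithms.

The individual tools used here are classical. Comparison with an averaged equation through partial sums and Gronwall's inequality is standard in averaging theory; Solo and Kong [8] develop it for adaptive filters. Kouritzin and Sadeghi [5] deduce convergence of linear algorithms with decreasing steps from laws of large numbers for their coefficients. Emme and Hubert [3] treat the corresponding homogeneous matrix products, using summation by parts. Lemma 3.1 is an instance of maximal coupling [7], and Lemma 3.2 is a martingale approximation in the spirit of the mixingale laws of large numbers [1]. The general principle that solutions converge when their driving terms do is developed by Kurtz and Protter [6]. Our contribution is to arrange these ideas so that the switching limit follows from one direct estimate.

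Beyond basic probability, we quote only two facts. The first is Doob's inequality, $E\max_{q\le L}|M_q|^2\le4E|M_L|^2$, for square-integrable martingales in a Euclidean space. The second is that weak convergence in a metric space can be tested on bounded uniformly continuous functions [2, Th. 2.1].

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We fix $T>0$ and put $N=\lfloor T/\mu\rfloor$. Constants $K$ do not depend on $\mu$. The lemmas are proved where they are stated, and the remaining proofs are in the Appendix.

## II. FORMULATION

The observations are

$$y_n=\varphi_n'\theta_n+e_n, \tag{1}$$

with regression vector $\varphi_n\in\mathbb R^r$, parameter $\theta_n\in\mathbb R^r$, and scalar noise $e_n$.

### A. Assumptions on the Markov Chain

**(A1):** The parameter is a Markov chain on $\mathcal M=\{a_1,\dots,a_m\}\subset\mathbb R^r$ with a fixed initial law $p_0$ and transition matrix

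$$P^\varepsilon=I+\varepsilon Q, \tag{2}$$

where $Q$ is the generator of a continuous-time chain. As $\mu\to0$, we have $\varepsilon/\mu\to\kappa\in[0,\infty)$.

The theorem in [9] is stated for $\varepsilon=\mu$ and irreducible $Q$.

### B. LMS Algorithm

Starting from a fixed vector $\widehat\theta_0$, the estimates are computed by

$$\widehat\theta_{n+1}=\widehat\theta_n+\mu\varphi_n(y_n-\varphi_n'\widehat\theta_n). \tag{3}$$

For $t\in[n\mu,(n+1)\mu)$, put $\widehat\theta^\mu(t)=\widehat\theta_n$ and $\theta^\mu(t)=\theta_n$. The pair belongs to the Skorohod space $D([0,T];\mathbb R^r\times\mathcal M)$, whose topology is given by

$$d(x,y)=\inf_\lambda\,\sup_{t\le T}\,\max\{|\lambda(t)-t|,\ |x(t)-y(\lambda(t))|\}.$$

The infimum is over increasing continuous bijections of $[0,T]$.

### C. Assumptions on the Signals

Write $E_n$ for conditional expectation given $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n;\ \varphi_j,e_j,\ j<n)$.

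**(A2):** The sequence $\{(\varphi_n,e_n)\}$ is independent of the chain, and its law does not depend on $\mu$. It satisfies

$$\sup_n E\big(|\varphi_n|^4+|\varphi_ne_n|^2\big)<\infty. \tag{4}$$

For some matrix $A$,

$$\frac1n\sum_{k=\ell}^{\ell+n}E_\ell\varphi_k\varphi_k'\to A,\qquad \frac1n\sum_{k=\ell}^{\ell+n}E_\ell\varphi_ke_k\to0 \tag{5}$$

in probability as $n\to\infty$, uniformly in $\ell$.

*Remark 2.1:* Condition (5) is the averaging condition in (A2′) of [9], and bounded signals satisfy (4). That paper also admits unbounded martingale differences with $E|\varphi_n|^{4+\Delta}$ and $E|\varphi_ne_n|^{2+\Delta}$ finite, without defining $A$ separately for them. We read those moment bounds as uniform in $n$, and (5) as still in force. Condition (5) is automatic under (4) if $\varphi_n\varphi_n'-A$ and $\varphi_ne_n$ are martingale differences.

Some such reading is necessary. If $\varphi_n=e_n$ is a sequence of independent fair signs, then $(\varphi_n,e_n)$ is a martingale difference sequence, but $\varphi_ne_n=1$ adds a constant drift to the limit.

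Collect the fluctuations of the signals in the $r\times(r+1)$ matrices

$$D_k=\big[\varphi_k\varphi_k'-A,\ \ \varphi_ke_k\big],\qquad S_n=\sum_{k<n}D_k. \tag{6}$$

Then $D_k$ is $\mathcal F_{k+1}$-measurable, and (4) gives $E|D_k|^2\le c^2$ for a constant $c$. Moreover,

$$\rho(b):=\sup_\ell E\Big|\frac1b\sum_{k=\ell}^{\ell+b-1}E_\ell D_k\Big|\longrightarrow0\qquad(b\to\infty). \tag{7}$$

Indeed, the average $Y$ inside the norm tends to zero in probability uniformly in $\ell$, since the extra term in (5) is $O(1/b)$ in $L^2$. Also, $E|Y|\le\eta+cP(|Y|>\eta)^{1/2}$ for every $\eta>0$. By independence, $\rho$ does not depend on $\mu$.

## III. SWITCHING ODE LIMIT

We first construct the limit chain, then bound the sums $S_n$, and finally compare the algorithm with the ODE.

### A. Coupling of the Parameter Process

**Lemma 3.1:** Assume (A1). For each $\mu$, an extension of the probability space carries a right-continuous Markov chain $\theta(\cdot)$, with generator $\kappa Q$ and initial law $p_0$, such that

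$$P(G_\mu)\to1\ \text{ as }\mu\to0,\qquad G_\mu:=\{\theta_k=\theta(k\mu)\text{ for }0\le k\le N\}. \tag{8}$$

*Proof:* The samples of such a chain at the times $k\mu$ have transition matrix $e^{\mu\kappa Q}=P^\varepsilon+o(\mu)$. Under either matrix, the probability of a path is its initial probability times $N$ transition probabilities. Exchange these factors one at a time. Since rows sum to one, each exchange changes the path law in $\ell^1$ by at most

$$\max_i\sum_j\big|P^\varepsilon_{ij}-(e^{\mu\kappa Q})_{ij}\big|=o(\mu).$$

The two path laws $p$ and $q$ therefore satisfy $\|p-q\|_1\le N\,o(\mu)\to0$.

Couple them by placing mass $\min\{p(x),q(x)\}$ on each pair $(x,x)$ and matching the remaining mass arbitrarily. The paths then differ with probability $\|p-q\|_1/2$. Given $(\theta_0,\dots,\theta_N)$, draw the samples according to this coupling. Then draw $\theta(\cdot)$ from its conditional law given the samples. $\square$

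### B. Averaging of the Signals

**Lemma 3.2:** Let $D_k$ be $\mathcal F_{k+1}$-measurable with $E|D_k|^2\le c^2$. Let $S_n=\sum_{k<n}D_k$, and define $\rho(b)$ as in (7). For every integer $b\ge1$,

$$E\max_{n\le N}|S_n|\le N\rho(b)+3c\sqrt{Nb}. \tag{9}$$

*Proof:* Put $L=\lfloor N/b\rfloor$ and $B_j=S_{(j+1)b}-S_{jb}$. The sums $M_q=\sum_{j<q}(B_j-E_{jb}B_j)$ form a martingale relative to $\mathcal F_{qb}$, and

$$E|M_L|^2\le\sum_{j<L}E|B_j|^2\le Nbc^2.$$

Split $S_n$ into complete blocks and fewer than $b$ remaining terms. Applying the Cauchy–Schwarz inequality to the remaining terms gives

$$\max_{n\le N}|S_n|\le\sum_{j<L}|E_{jb}B_j|+\max_{q\le L}|M_q|+\Big(b\sum_{k<N}|D_k|^2\Big)^{1/2}.$$

The three expectations are at most $N\rho(b)$, $2c\sqrt{Nb}$ (by Doob's inequality), and $c\sqrt{Nb}$. $\square$

Multiply (9) by $\mu$, let $\mu\to0$, and then let $b\to\infty$. Under (A2), this gives

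$$E\sigma_\mu\to0,\qquad \sigma_\mu:=\mu\max_{n\le N}|S_n|. \tag{10}$$

### C. The Limit Theorem

**Theorem 3.3:** Assume (A1) and (A2). As $\mu\to0$, the pair $(\widehat\theta^\mu(\cdot),\theta^\mu(\cdot))$ converges weakly in $D([0,T];\mathbb R^r\times\mathcal M)$ to $(\widehat\theta(\cdot),\theta(\cdot))$. Here $\theta(\cdot)$ is the Markov chain with generator $\kappa Q$ and initial law $p_0$, and $\widehat\theta(\cdot)$ is the absolutely continuous solution of

$$\frac{d\widehat\theta(t)}{dt}=A\big(\theta(t)-\widehat\theta(t)\big),\qquad\widehat\theta(0)=\widehat\theta_0. \tag{11}$$

*Proof:* See Appendix A. $\square$

Taking $\varepsilon=\mu$ gives [9, Th. 3.5]. The main step of the proof is the following inequality, valid on $G_\mu$:

$$\sup_{t\le T}|\widehat\theta^\mu(t)-\widehat\theta(t)|\le V\,\big(\sigma_\mu+2\mu|A|\big)\exp\Big(\mu\sum_{k<N}|\varphi_k|^2\Big). \tag{12}$$

The random variable $V$ is finite and depends only on the limit path.

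*Remark 3.4:* If $\varphi_n\varphi_n'-A$ and $\varphi_ne_n$ are martingale differences, so that $E_nD_n=0$, then $\rho(1)=0$. In that case, (8), (9), and (12) show that the left side of (12) is $O(\sqrt\mu)$ in probability.

## IV. SIZE OF THE TRACKING ERROR

A solution of (11) is continuous, so it lags behind each jump of the parameter. The next result measures this lag in an example.

**Proposition 4.1:** Let $r=1$, $\varphi_n=1$, $\widehat\theta_0=0$, and $\varepsilon=\mu\le1/2$. Let $\theta_n\in\{-1,1\}$ start from the uniform law and change sign with probability $\mu$ at each step. Let the $e_n$ be independent fair signs, independent of the chain. Then, for every $n$,

$$E|\widehat\theta_n-\theta_n|^2\ge\frac49,\qquad P\Big(|\widehat\theta_n-\theta_n|>\frac13\Big)\ge\frac18.$$

*Proof:* See Appendix B. $\square$

*Remark 4.2:* This example satisfies assumptions (A1)–(A4) of [9]. The first inequality contradicts the bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ of [9, Th. 3.1]. The second shows that $(\widehat\theta_n-\theta_n)/\sqrt\mu$ is not tight for any choice of $n=n(\mu)$, which rules out the diffusion limit of [9, Th. 4.4]. Parts (i) and (iii) of [9, Th. 6.1] fail for the same reasons.

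The estimate [9, eq. (42)] treats $\sum_{j\ge n}E_n(\theta_j-\theta_{j+1})$ as $O(\varepsilon)$. In the example, this sum equals $\theta_n$.

## V. SWITCHING ODE LIMIT FOR PARAMETER-DEPENDENT SIGNALS

In [9, Sec. VI], the signals may depend on the chain. Averaging is then assumed for auxiliary processes, described in words, that continue from time $\ell$ with the parameter held fixed. We use the following explicit version, in which the convergence is also required to be uniform in $\mu$.

**(A3):** There are matrices $A(a)$, $a\in\mathcal M$, and for each $\ell$ there are auxiliary signals $(\varphi_k^\ell,e_k^\ell)$, $k\ge\ell$, with these properties.

i) The actual and auxiliary signals are bounded by one constant that does not depend on $\mu$.

ii) On the event $\{\theta_\ell=\dots=\theta_k\}$, we have $(\varphi_k^\ell,e_k^\ell)=(\varphi_k,e_k)$.

iii) As $n\to\infty$, in probability and uniformly in $\ell$ and $\mu$,

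$$\frac1n\sum_{k=\ell}^{\ell+n}E_\ell\,\varphi_k^\ell(\varphi_k^\ell)'-A(\theta_\ell)\to0,\qquad\frac1n\sum_{k=\ell}^{\ell+n}E_\ell\,\varphi_k^\ell e_k^\ell\to0.$$

**Theorem 5.1:** Under (A1) and (A3), the conclusion of Theorem 3.3 holds with the limit equation

$$\frac{d\widehat\theta(t)}{dt}=A(\theta(t))\big(\theta(t)-\widehat\theta(t)\big),\qquad\widehat\theta(0)=\widehat\theta_0. \tag{13}$$

*Proof:* See Appendix C. $\square$

## VI. CONCLUSION

Under (A1) and (A2), the regime-switching limit of the LMS algorithm follows from a coupling, a law of large numbers, and one Gronwall estimate. The same estimate handles parameter-dependent signals under (A3). On finite intervals, the estimates approach the solution of the switching ODE, while their distance from the parameter itself can remain of order one.

## APPENDIX
## PROOFS OF RESULTS

### A. Proof of Theorem 3.3

Take $\theta(\cdot)$ from Lemma 3.1, and let $\widehat\theta(\cdot)$ solve the linear equation (11). The construction depends on $\mu$, but the law of this pair does not. Put

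$$g(t)=\theta(t)-\widehat\theta(t),\qquad V=1+\sup_{t\le T}|g(t)|+\operatorname{TV}(g),$$

where $\operatorname{TV}$ denotes total variation on $[0,T]$. On this interval, $\theta(\cdot)$ has finitely many jumps and $\widehat\theta(\cdot)$ is Lipschitz. Hence $V$ is finite almost surely, and its law does not depend on $\mu$.

*Step 1: The pathwise inequality.* Work on $G_\mu$. Let $\delta_k=\widehat\theta_k-\widehat\theta(k\mu)$ and $v_k=(g(k\mu)',1)'$. Since $\theta_k-\widehat\theta_k=g(k\mu)-\delta_k$, equations (1) and (3) give

$$\widehat\theta_{k+1}-\widehat\theta_k=-\mu\varphi_k\varphi_k'\delta_k+\mu D_kv_k+\mu Ag(k\mu).$$

Sum over $k<n$ and subtract the integrated form of (11). For $n\le N$,

$$\delta_n=-\mu\sum_{k<n}\varphi_k\varphi_k'\delta_k+\mu\sum_{k<n}D_kv_k+\Big(\mu\sum_{k<n}Ag(k\mu)-\int_0^{n\mu}Ag(s)\,ds\Big). \tag{14}$$

The last term is the error of a Riemann sum, so its norm is at most $\mu\operatorname{TV}(Ag)\le\mu|A|V$. The middle term has norm at most $V\sigma_\mu$, because summation by parts gives

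$$\sum_{k<n}D_kv_k=S_nv_n-\sum_{k<n}S_{k+1}(v_{k+1}-v_k).$$

With $\alpha=V(\sigma_\mu+\mu|A|)$, we therefore have

$$|\delta_n|\le\alpha+\mu\sum_{k<n}|\varphi_k|^2|\delta_k|.$$

By induction,

$$|\delta_n|\le\alpha\prod_{k<n}\big(1+\mu|\varphi_k|^2\big)\le\alpha\exp\Big(\mu\sum_{k<N}|\varphi_k|^2\Big).$$

The function $\widehat\theta(\cdot)$ moves by at most $\mu|A|V$ in time $\mu$, so (12) follows.

*Step 2: Passage to the limit.* By (4), $E\,\mu\sum_{k<N}|\varphi_k|^2\le K$. Thus both $V$ and the exponential in (12) are bounded in probability. By (8) and (10),

$$R_\mu:=\sup_{t\le T}|\widehat\theta^\mu(t)-\widehat\theta(t)|\to0\quad\text{in probability}.$$

With probability tending to one, $G_\mu$ holds and the jump times of $\theta(\cdot)$ in $(0,T]$ are more than $\mu$ apart from each other and from $T$. On this event, $\theta^\mu(\cdot)$ makes the same jumps as $\theta(\cdot)$, with each jump time $\tau$ delayed to $\mu\lceil\tau/\mu\rceil$.

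Let $\lambda$ fix $0$ and $T$, send each delayed jump time back to $\tau$, and be linear in between. Then $|\lambda(t)-t|\le\mu$ and $\theta^\mu=\theta\circ\lambda$, so

$$d\big((\widehat\theta^\mu,\theta^\mu),(\widehat\theta,\theta)\big)\le\mu+R_\mu+\mu|A|V.$$

This distance therefore tends to zero in probability. It follows that $Ef(\widehat\theta^\mu,\theta^\mu)-Ef(\widehat\theta,\theta)\to0$ for every bounded uniformly continuous $f$. The second expectation does not depend on $\mu$, which proves weak convergence. $\square$

### B. Proof of Proposition 4.1

The recursion is $\widehat\theta_{n+1}=(1-\mu)\widehat\theta_n+\mu(\theta_n+e_n)$, so $|\widehat\theta_n|\le2$. The ratio $\theta_{n+1}/\theta_n$ has mean $1-2\mu$ and is independent of $(\theta_n,\widehat\theta_n,e_n)$. Hence $c_n=E\theta_n\widehat\theta_n$ satisfies

$$c_0=0,\qquad c_{n+1}=(1-2\mu)\big((1-\mu)c_n+\mu\big).$$

If $c_n\le1/3$, then $c_{n+1}\le(1-4\mu^2)/3\le1/3$. Thus, for all $n$,

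$$E|\theta_n-\widehat\theta_n|\ge E\theta_n(\theta_n-\widehat\theta_n)=1-c_n\ge\frac23.$$

Jensen's inequality gives the first assertion. Since $|\theta_n-\widehat\theta_n|\le3$, we also have

$$\frac23\le\frac13+\frac83\,P\Big(|\theta_n-\widehat\theta_n|>\frac13\Big),$$

which gives the second. $\square$

### C. Proof of Theorem 5.1

Replace $A$ by $A(\theta_k)$ in the definition (6) of $D_k$. For all $\ell\le k<\ell+b$, this matrix equals

$$\big[\varphi_k^\ell(\varphi_k^\ell)'-A(\theta_\ell),\ \ \varphi_k^\ell e_k^\ell\big]$$

unless the chain jumps within the block. That event has probability at most $Kb\varepsilon$. By boundedness and (A3) iii),

$$\rho(b)\le\rho_0(b)+Kb\varepsilon,$$

where $\rho_0$ does not depend on $\mu$ and $\rho_0(b)\to0$. Lemma 3.2 again yields (10), on letting $\mu\to0$ and then $b\to\infty$.

Now follow Appendix A with $\widehat\theta(\cdot)$ solving (13). Identity (14) holds with $Ag(t)$ replaced by $h(t)=A(\theta(t))g(t)$, which has finite variation on $[0,T]$ almost surely. Add $\sup_{t\le T}|h(t)|+\operatorname{TV}(h)$ to $V$. The law of $V$ still does not depend on $\mu$, and all estimates in Steps 1 and 2 hold with $|A|$ replaced by $1$. $\square$
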